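# Uniform Superlinear Convergence of Generalized Newton Algorithms for Tilt-Stable Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Newton algorithms converge superlinearly to tilt-stable minimizers, but the region of fast convergence can collapse under arbitrarily small tilts. We prove that the iteration count does not deteriorate with it. For every family of objectives definable in an o-minimal structure, the coderivative-based and graphical derivative-based algorithms with Armijo stepsizes reduce the error by the factor $(C/k)^k$ in $k$ steps. For semialgebraic and globally subanalytic families, they reach relative accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps. The constants depend only on the family, the Armijo parameter, and the condition number, and for strongly convex objectives the bounds hold from every starting point. The proofs rest on a geometric theorem: a definable set can be far from semismooth\* only near a bounded number of scales, uniformly in the set and the base point. The results extend to prox-regular functions and conic programs. For augmented Lagrangians of semidefinite programs of order $m$, we determine the worst-case count to be $(m-1)\log_2\log(1/\varepsilon)+O(1)$.

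**Key words.** Nonsmooth optimization, generalized Newton method, tilt stability, semismoothness\*, o-minimal structures, iteration complexity, semidefinite programming.

**Mathematics Subject Classification.** 90C31, 49J52, 49M15, 90C60, 03C64.

## 1. Introduction

Newton's method for a strongly convex function with a Lipschitz Hessian has two virtues. It reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps, and this count survives perturbations of the problem. The nonsmooth theory that began with Kummer [15] and Qi and Sun [19] recovers fast convergence for each individual problem. This paper is about the second virtue.

A natural setting for the question is provided by Mordukhovich and Sarabi [17]. They introduced two Newton algorithms, one using coderivatives and one using graphical derivatives, for minimizers that are *tilt-stable* in the sense of Poliquin and Rockafellar [18]. They proved local superlinear convergence under the semismooth\* property of Gfrerer and Outrata [11], first for ${\cal C}^{1,1}$ functions and then for prox-regular functions and conic programs.

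Tilt stability is a statement about the whole family of problems
$$\text{minimize }\ \varphi_v(x):=\varphi(x)-\langle v,x\rangle,\qquad x\in\mathbb R^n,\tag{1.1}$$
whereas the convergence theorems treat one member at a time. Their estimates cannot be made uniform in $v$. Take $\varphi(x)=\frac12x^2+\frac12\max\{x,0\}^2$ and $v=-\eta<0$. A Newton step from $x=\eta$, at distance $2\eta$ from the solution, reduces the error only by the factor $1/4$, however small $\eta$ is. Example 4.6 shows that arbitrarily many slow steps can occur, even if $\nabla\varphi$ is strongly semismooth at every point.

We show that this cannot happen for tame problems. Fix a definable family of functions, for instance all semialgebraic functions on $\mathbb R^n$ described by a given number of polynomials of a given degree. Consider any strongly convex ${\cal C}^{1,1}$ member, with minimizer $\bar x$ and condition number $Q$. From *every* starting point, both algorithms of [17] with Armijo stepsizes satisfy
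$$\sum_{k\ge0}\frac{\|x_{k+1}-\bar x\|}{\|x_k-\bar x\|}\le CQ^5.\tag{1.2}$$
If the family is semialgebraic or globally subanalytic, they reduce the error by the factor $\varepsilon$ within
$$C\big(\log\log(1/\varepsilon)+Q^2\log 2Q\big)\tag{1.3}$$
steps. Here $C$ depends only on the family and the Armijo parameter. The coefficients of the problem, the tilt, the initial error, and the distance from $\bar x$ to the points of nonsmoothness do not enter. For the semidefinite cone we find the exact coefficient of $\log\log(1/\varepsilon)$.

The reason is that semismoothness\* of a definable set holds at almost all scales, and not only in the limit. The exceptional scales move with the data, but their number stays bounded. A line search carries the iterates through each of them in a bounded number of steps, and Newton's method accelerates in between.

The closest earlier result is due to Bolte, Daniilidis, and Lewis [3]. They proved that a definable Lipschitz mapping is semismooth at each point, with a positive order in the semialgebraic case, and deduced local rates for Newton's method; see also Jourani [12] for subanalytic sets. Those estimates depend on the mapping and the point. Globalized coderivative algorithms [13, 14] and the regularized methods of [1, 2] combine global convergence, or global linear and sublinear rates, with superlinear convergence that is asymptotic. The semilocal theorem of [22] takes a bound on the linearization error as a hypothesis. Uniform quadratic convergence is known for the Josephy–Newton method [7], which keeps the nonsmooth part of the problem in each subproblem. Renegar [20] obtained doubly logarithmic bounds for semialgebraic problems by algebraic algorithms that require the defining polynomials. To our knowledge, (1.2) and (1.3) are the first bounds of their kind for generalized Newton methods on general tame problems.

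Two ideas are borrowed. Selecting a curve of worst points and bounding its length goes back to Kurdyka [16]. Combining a linear rate with a bounded number of critical scales underlies Ye's bound for policy iteration [24], a piecewise linear Newton method. The shape of estimate (3.4) below also resembles the preparation theorems of [9], which we do not use.

Section 2 collects the preliminaries. Section 3 proves the geometric theorem and a counting lemma. Section 4 treats ${\cal C}^{1,1}$ functions, Section 5 prox-regular functions, and Section 6 constrained problems. Norms are Euclidean for vectors, Frobenius on the space $\mathbb S^m$ of symmetric matrices, and operator norms for linear mappings. The closed ball with center $x$ and radius $r$ is $\mathbb B_r(x)$, and $\log$ is the natural logarithm.

## 2. Definitions and Preliminaries

We follow the terminology of [21]. For $x\in\Omega\subset\mathbb R^d$, the *regular normal cone* $\widehat N_\Omega(x)$ consists of the vectors $\nu$ with $\langle\nu,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in\Omega$. The *limiting normal cone* $N_\Omega(x)$ consists of the limits of regular normals at points of $\Omega$ tending to $x$.

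Let $F$ be Lipschitz on an open set. Write $\overline\nabla F(x)$ for the set of limits of Jacobians at points of differentiability tending to $x$, and $JF(x):=\operatorname{co}\overline\nabla F(x)$ for Clarke's Jacobian. The *graphical derivative* $DF(x)(w)$ is the set of cluster points of $(F(x+tw)-F(x))/t$ as $t\downarrow0$. The *coderivative* is $D^*F(x)(w):=\{u\mid(u,-w)\in N_{\operatorname{gph}F}(x,F(x))\}$. We use the standard inclusions (see [6, Section 2.6] and [17, Section 2])
$$DF(x)(w)\subset JF(x)w,\qquad D^*F(x)(w)\subset JF(x)^*w,\tag{2.1}$$
$$J(F\circ G)(x)w\subset\operatorname{co}\big(JF(G(x))\,JG(x)w\big).\tag{2.2}$$
If all matrices in $JF(x)$ are nonsingular, then $F$ has a Lipschitz local inverse [6, Theorem 7.1.1]. If $F$ is a gradient, all matrices in $JF(x)$ are symmetric [21, Theorem 13.52].

A point $\bar x$ is a *tilt-stable local minimizer* of $\varphi\colon\mathbb R^n\to(-\infty,\infty]$ with modulus $\kappa$ if, for some $\eta>0$, the mapping
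$$M(v):=\operatorname{argmin}\{\varphi_v(x)\mid x\in\mathbb B_\eta(\bar x)\}$$
is single-valued and $\kappa$-Lipschitz near $0$, with $M(0)=\bar x$. As in [17], *continuously prox-regular* means prox-regular and subdifferentially continuous [21, Section 13F]. The *Moreau envelope* is $e_\tau\varphi(x):=\inf_w\{\varphi(w)+\|w-x\|^2/2\tau\}$. The next statement combines [21, Proposition 13.37] with the uniform growth characterization of tilt stability recalled in [17, Proposition 2.1].

**Proposition 2.1 (Moreau envelopes and tilt stability).** *Let $\varphi$ be lower semicontinuous, bounded below by a quadratic function, and continuously prox-regular at $\bar x$ for $0$. Let $\bar x$ be a tilt-stable local minimizer with modulus $\kappa$. Then $\langle g-g',w-w'\rangle\ge\kappa^{-1}\|w-w'\|^2$ for all $(w,g),(w',g')\in\operatorname{gph}\partial\varphi$ near $(\bar x,0)$. For each small $\tau>0$, the function $e_\tau\varphi$ is ${\cal C}^{1,1}$ near $\bar x$, and there*
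$$\nabla e_\tau\varphi=(\tau I+{\cal T}^{-1})^{-1},\tag{2.3}$$
*where ${\cal T}$ is a graphical localization of $\partial\varphi$ around $(\bar x,0)$.*

Throughout, *definable* refers to a fixed o-minimal structure on the real field [8]. A family of sets $\{\Omega_p\}$ is definable if $\{(p,x)\mid x\in\Omega_p\}$ is definable, and a family of functions is definable if the family of graphs is. The structure is *polynomially bounded* if every definable function of one variable is $O(t^j)$ at infinity for some $j$. The semialgebraic and the globally subanalytic structures are polynomially bounded. The structure generated by the exponential function is o-minimal but not polynomially bounded.

Objects given by first-order formulas in definable data, such as suprema, gradients, normal cones, and Moreau envelopes, are definable. We need three further facts from [8, Section 4].

**(D1)** A definable family of nonempty sets has a definable selection.

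**(D2)** For a definable family of functions $h_p\colon(0,\infty)\to\mathbb R$, there is a definable family of finite sets $Y_p$ of bounded cardinality such that $h_p$ is ${\cal C}^1$ and monotone (possibly constant) on each component of $(0,\infty)\setminus Y_p$.

**(D3)** In a polynomially bounded structure, a definable function tending to $0$ at infinity is $O(t^{-\alpha})$ for some $\alpha>0$.

## 3. Uniform Semismoothness\* and Basic Estimates

Let $F\colon U\to\mathbb R^m$ be Lipschitz on an open set $U\subset\mathbb R^n$. Define its *defect* at $z\in U$ and radius $r>0$ by
$$b_F(z,r):=\sup\big\{\|F(x)-F(z)-A(x-z)\|\ \big|\ x\in U\cap\mathbb B_r(z),\ A\in JF(x)\big\}.$$
Semismoothness\* at $z$ means that $b_F(z,r)=o(r)$ as $r\downarrow0$; see [17, Proposition 2.4]. We want to control all $z$ and $r$ at once. For $\alpha\in(0,1]$ and $\rho>0$ put
$$\beta_\alpha(r,\rho):=r\min\{r/\rho,\rho/r\}^\alpha,\qquad \iota(r,\rho):=\begin{cases}\rho&\text{if }r\ge\rho,\\0&\text{if }r<\rho.\end{cases}$$
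Both functions are nondecreasing in $r$ and positively homogeneous in $(r,\rho)$. Note that $\beta_1(r,\rho)=\min\{r^2/\rho,\rho\}\le\beta_\alpha(r,\rho)$, and that $\int_0^\infty\beta_1(r,\rho)r^{-2}dr=2$.

**Definition 3.1 (total defect and type).** The *total defect* of $F$ is
$$V(F):=\sup_{z\in U}\int_0^\infty b_F(z,r)\,\frac{dr}{r^2}.$$
For an integer $N\ge1$, the mapping $F$ has *type* $(N,\alpha,C)$ if for each $z\in U$ there are sets $Y,Y'\subset(0,\infty)$, each with at most $N$ elements, such that
$$b_F(z,r)\le C\max\big\{\beta_\alpha(r,\rho),\ \iota(r,\rho')\ \big|\ \rho\in Y,\ \rho'\in Y'\big\}\quad\text{for all }r>0.\tag{3.1}$$
The maximum of the empty set is $0$.

No restriction is placed on the location of the scales in $Y$ and $Y'$. The second set matters only for the exact count in Section 6.

**Proposition 3.2 (calculus of defects).** *Let $F$ and $G$ be Lipschitz with constants $\ell_F$ and $\ell_G$. Whenever the operations are defined, the following hold.*

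**(i)** *The defects of $F+G$ and of the pair $(F,G)$ are at most $b_F+b_G$.*

**(ii)** *$b_{F\circ G}(z,r)\le b_F(G(z),\ell_Gr)+\ell_F\,b_G(z,r)$.*

**(iii)** *If $F$ and $G$ are mutually inverse, then $b_G(z,r)\le\ell_G\,b_F(G(z),\ell_Gr)$.*

**(iv)** *Affine mappings have zero defect. If $\nabla F$ is $L$-Lipschitz on a convex set $U$ of diameter $\rho$, then $b_F(z,r)\le L\rho\,\beta_1(r,\rho)$.*

**Proof.** Assertion (i) follows from $J(F+G)\subset JF+JG$ and $J(F,G)\subset JF\times JG$. For (ii), use (2.2) and write $F(Gx)-F(Gz)-AB(x-z)$ as
$$\big[F(Gx)-F(Gz)-A(Gx-Gz)\big]+A\big[Gx-Gz-B(x-z)\big].$$
In (iii), if $G$ is differentiable at $x$, then $F$ is differentiable at $Gx$ with the inverse Jacobian. Hence each $B\in\overline\nabla G(x)$ has $B^{-1}\in\overline\nabla F(Gx)$, and
$$Gx-Gz-B(x-z)=-B\big[F(Gx)-F(Gz)-B^{-1}(Gx-Gz)\big].$$
The resulting bound passes to convex combinations. Finally, (iv) follows from Taylor's formula, which gives $b_F(z,r)\le\frac L2\min\{r,\rho\}^2$. ∎

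By homogeneity, these operations preserve finiteness of the total defect, and the numbers $N$ at most add. The next theorem supplies the mappings to which they can be applied. It requires no regularity of the sets, so it also covers graphs of set-valued mappings.

**Theorem 3.3 (uniform semismoothness\* of definable sets).** *Let $\{\Omega_p\}$ be a definable family of subsets of $\mathbb R^d$.*

**(i)** *There is $C$ such that for every $p$ and $z\in\mathbb R^d$ there is a measure $\pi$ on $(0,\infty)$, of mass at most $C$, with*
$$|\langle\nu,x-z\rangle|\le\|\nu\|\int\beta_1(\|x-z\|,\rho)\,d\pi(\rho)\tag{3.2}$$
*for all*
$$x\in\Omega_p\setminus\{z\},\qquad\nu\in N_{\Omega_p}(x).\tag{3.3}$$

**(ii)** *If the structure is polynomially bounded, there are $N$, $C$, and $\alpha\in(0,1]$ such that for every $p$ and $z$ there is a set $Y\subset(0,\infty)$ of at most $N$ points with*
$$|\langle\nu,x-z\rangle|\le C\|\nu\|\max_{\rho\in Y}\beta_\alpha(\|x-z\|,\rho)\tag{3.4}$$
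*for all $x,\nu$ in (3.3).*

**Proof.** The right-hand sides are continuous in $(x,\nu)$, so it suffices to treat regular normals. Write $q=(p,z)$ and define
$$\sigma_q(r):=\sup\big\{|\langle\nu,x-z\rangle|/r\ \big|\ x\in\Omega_p,\ \|x-z\|=r,\ \nu\in\widehat N_{\Omega_p}(x),\ \|\nu\|\le1\big\},$$
with $\sup\emptyset=0$. This is a definable function of $(q,r)$ with values in $[0,1]$. Where $\sigma_q(r)>0$, use (D1) to choose an admissible pair $x_q(r),\nu_q(r)$ attaining at least half of the supremum, and put $\theta_q(r):=(x_q(r)-z)/r$. Elsewhere put $\theta_q(r):=0$.

Apply (D2) to the coordinates $\theta_{q,i}$, and then to
$$w_q(r):=r\sum_{i=1}^d|\theta_{q,i}'(r)|,$$
extended by zero where it is undefined. This gives a definable family of nonempty sets $Y_q$ with at most $N$ points such that, on each component $I$ of $(0,\infty)\setminus Y_q$, all the functions $\theta_{q,i}$ and $w_q$ are ${\cal C}^1$ and monotone. The continuous function $\|\theta_q\|$ takes only the values $0$ and $1$, so $\sigma_q$ either vanishes on $I$ or is positive throughout $I$.

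In the second case $x_q(r)=z+r\theta_q(r)$ is a ${\cal C}^1$ curve in $\Omega_p$. A regular normal is orthogonal to its velocity $\theta_q+r\theta_q'$, so $\langle\nu_q,\theta_q\rangle=-r\langle\nu_q,\theta_q'\rangle$. Each coordinate of $\theta_q$ is monotone on $I$ with values in $[-1,1]$. In both cases, therefore,
$$\sigma_q\le2w_q\ \text{ on }I,\qquad\int_Iw_q(\rho)\frac{d\rho}\rho\le2d.$$
Suppose that $R>1$ and $[r/R,rR]$ misses $Y_q$. By monotonicity, $w_q\ge w_q(r)$ on one of the intervals $[r/R,r]$ and $[r,rR]$. Thus
$$\sigma_q(r)\log R\le2\int_{r/R}^{rR}w_q(\rho)\frac{d\rho}\rho\le4d.\tag{3.5}$$

To prove (i), let $\pi_0$ be the sum of $2w_q(\rho)\,d\rho/\rho$ and the counting measure of $Y_q$. Its mass is at most $4d(N+1)+N$. We have $\sigma_q(r)\le\pi_0([r/e,re])$: this follows from $\sigma_q\le1$ if the interval meets $Y_q$, and from (3.5) otherwise. Since $\beta_1(r,\rho)\ge r/e$ for $\rho$ in this interval, (3.2) holds with $\pi=e\pi_0$.

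To prove (ii), consider the definable function of one variable
$$\omega(R):=\sup\big\{\sigma_q(r)\ \big|\ q\text{ arbitrary},\ r>0,\ [r/R,rR]\cap Y_q=\emptyset\big\},\qquad R\ge1.$$
It is bounded by $1$ and tends to $0$ by (3.5). By (D3), $\omega(R)\le CR^{-\alpha}$ for all $R\ge1$, with some $C\ge1$ and $\alpha\in(0,1]$. For $r\notin Y_q$, let $R$ increase to $\min_{\rho\in Y_q}\max\{r/\rho,\rho/r\}$. This gives (3.4) with $Y=Y_q$. For $r\in Y_q$ the estimate follows from $\sigma_q\le1$. ∎

**Corollary 3.4 (defects of definable Lipschitz mappings).** *For a definable family of mappings on open subsets of $\mathbb R^n$ there is $C$ such that every $\ell$-Lipschitz member $F$ satisfies $V(F)\le C\ell$. If the structure is polynomially bounded, every such member has type $(N,\alpha,C\ell)$, where $N,\alpha,C$ depend only on the family.*

**Proof.** Apply Theorem 3.3 to the graphs of the mappings $F/\ell$, with $\ell>0$ as an additional parameter, at the base point $(z,F(z)/\ell)$. Write the right-hand side of (3.2) or (3.4) as $\|\nu\|\Phi(\cdot)$, where $\Phi$ is continuous and nondecreasing.

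If $F$ is differentiable at $x$ and $\|w\|=1$, then $(\nabla F(x)^*w/\ell,-w)$ is a regular normal to the graph, of norm at most $\sqrt2$. The two points of the graph are at distance at most $\sqrt2\|x-z\|$. Hence
$$\|F(x)-F(z)-\nabla F(x)(x-z)\|\le\sqrt2\,\ell\,\Phi(\sqrt2\|x-z\|).$$
Taking limits and convex combinations gives $b_F(z,r)\le\sqrt2\,\ell\,\Phi(\sqrt2r)$. Both assertions follow by homogeneity, the first one after integration in $r$. ∎

We now convert such estimates into iteration counts. For a sequence of errors $r_k\ge0$ with $r_0>0$, define
$$\Sigma:=\sum_{k:\,r_k>0}\frac{r_{k+1}}{r_k},\qquad K(\varepsilon):=\min\{k\mid r_k\le\varepsilon r_0\},$$
where always $0<\varepsilon\le1/e$. Put $a_1:=1/\log2$, and $a_\alpha:=2/\log(1+\alpha)$ for $\alpha<1$.

**Lemma 3.5 (counting iterations).** *Let $b\ge0$ be nondecreasing, $c_0\ge1$, and $\gamma\in(0,1]$. Suppose that*
$$r_{k+i}\le c_0e^{-\gamma i}r_k\ \text{ for all }k,i\ge0,\qquad r_{k+1}\le b(r_k)\ \text{ whenever }r_k>0.\tag{3.6}$$

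**(i)** *We have*
$$\Sigma\le\sum_{k:\,r_k>0}\frac{b(r_k)}{r_k}\le2\big(2+\gamma^{-1}\log2c_0\big)\int_0^\infty b(r)\frac{dr}{r^2}.$$

**(ii)** *If $b$ is bounded by the right-hand side of (3.1) with a constant $H\ge3$ in place of $C$, then*
$$K(\varepsilon)\le a_\alpha N\log\log(1/\varepsilon)+\frac{25N}{\alpha\gamma}\log(c_0H).$$

**Proof.** For $R\ge1$ set $T(R):=2+\gamma^{-1}\log(c_0R)$. For any $\rho>0$, each of the sets
$$\{k\mid\rho\le r_k\le R\rho\},\qquad\{k\mid r_k\ge\rho,\ r_{k+1}\le R\rho\}\tag{3.7}$$
has at most $T(R)$ elements. Indeed, if $k<k'$ belong to the same set, then (3.6) gives $\rho\le r_{k'}\le c_0e^{-\gamma(k'-k-1)}R\rho$.

Monotonicity gives $b(r_k)/r_k\le2\int_{r_k}^{2r_k}b(r)r^{-2}dr$. Each $r$ lies in at most $T(2)$ of these intervals, which proves (i).

For (ii), put $h:=\log(c_0H)\ge1$ and $L:=\log(c_0/\varepsilon)$. Consider the $K(\varepsilon)-1$ indices with $k+1<K(\varepsilon)$. For them $r_k$ and $r_{k+1}$ lie in $(\varepsilon r_0,c_0r_0]$. Assign each index to a scale attaining the maximum in (3.1) at $r=r_k$. This maximum is positive because $r_{k+1}>0$. There are three cases.

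*(a) Indices assigned to $\rho'\in Y'$.* Here $r_k\ge\rho'$ and $r_{k+1}\le H\rho'$, so there are at most $T(H)$ of them.

*(b) Indices assigned to $\rho\in Y$ with $r_k\le\rho$.* Put $u_k:=|\log(r_k/\rho)|-h/\alpha$. By (3.7), at most $T(e^{1+h/\alpha})$ of these indices have $u_k\le1$. Let $k<k'$ be two of the others. From $r_{k'}\le c_0r_{k+1}\le c_0H\beta_\alpha(r_k,\rho)$ we get
$$u_{k'}\ge(1+\alpha)u_k.$$
If there are $j\ge1$ such indices, the extreme values of $u_k$ differ by at least $(1+\alpha)^{j-1}-1$ and by at most $L$. Hence $j\le1+\log(1+L)/\log(1+\alpha)$.

*(c) Indices assigned to $\rho\in Y$ with $r_k>\rho$.* If $\alpha=1$, then $r_{k+1}\le H\rho$, and the count in (a) applies. If $\alpha<1$, define $u_k$ as in (b). For $k<k'$ with $u_k,u_{k'}>1$ we now obtain $u_{k'}\le(1-\alpha)u_k\le u_k/(1+\alpha)$. The count in (b) applies with the order reversed.

It remains to add these counts, using
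$$T(H)\le\frac{3h}\gamma,\quad T(e^{1+h/\alpha})\le\frac{5h}{\alpha\gamma},\quad a_\alpha\le\frac3\alpha,\quad\log(1+L)\le\log\log(1/\varepsilon)+2h.\qquad∎$$

## 4. Uniform Rates for ${\cal C}^{1,1}$ Functions

We study Algorithms 4.1 and 5.1 of [17] together, with the Armijo rule suggested there for globalization. Fix $\mu\in(0,1/2)$ for the rest of the paper.

**Algorithm 4.1 (damped generalized Newton method).** Choose $x_0$. For $k=0,1,\dots$ do the following.

**Step 1:** Stop if $\nabla\varphi(x_k)=0$.

**Step 2:** Choose any $d_k$ satisfying one of the inclusions
$$-\nabla\varphi(x_k)\in(D^*\nabla\varphi)(x_k)(d_k),\qquad-\nabla\varphi(x_k)\in(D\nabla\varphi)(x_k)(d_k).$$

**Step 3:** Set $x_{k+1}:=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\varphi(x_k+td_k)\le\varphi(x_k)+\mu t\langle\nabla\varphi(x_k),d_k\rangle.$$

If the algorithm stops, the sequence is continued as a constant. The following assumption covers both the global and the local setting.

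**(A)** On an open convex set $U$, the function $\varphi$ is strongly convex with modulus $1/\kappa$ and has an $\ell$-Lipschitz gradient. Put $Q:=\kappa\ell$. There is $z\ne x_0$ with $\nabla\varphi(z)=0$ such that $U$ contains the closed ball with center $z$ and radius $2Q^{3/2}\|x_0-z\|$.

Under (A) the gradient has a Lipschitz local inverse at each point of $U$, so both inclusions in Step 2 are solvable, as in [17, Propositions 4.2 and 5.2]. By (2.1) and symmetry, either inclusion implies
$$A_kd_k=-\nabla\varphi(x_k)\quad\text{for some }A_k\in J\nabla\varphi(x_k),\qquad\kappa^{-1}I\preceq A_k\preceq\ell I.\tag{4.1}$$
Only (4.1) is used below, so the results also hold for the semismooth Newton method. We regard $\nabla\varphi$ as a mapping on $U$, and $\Sigma$ and $K(\varepsilon)$ refer to the errors $r_k:=\|x_k-z\|$.

**Proposition 4.2 (estimates for one iteration).** *Assume (A), and put $b(r):=b_{\nabla\varphi}(z,r)$ and $\Lambda:=3\kappa Q/(1-2\mu)$. All trial points of Algorithm 4.1 lie in $U$, and the following hold.*

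**(i)** *$r_{k+i}\le\sqrt Q\,e^{-\mu i/(2Q^2)}r_k$ for all $k,i\ge0$.*

**(ii)** *If $r_k>0$ and $\Lambda b(r_k)\le r_k$, then $t_k=1$.*

**(iii)** *If $r_k>0$, then $r_{k+1}\le\sqrt Q\,\Lambda b(r_k)$.*

**Proof.** Put $\Delta(x):=\varphi(x)-\varphi(z)$. On $U$ we have
$$\frac{\|x-z\|^2}{2\kappa}\le\Delta(x)\le\frac\ell2\|x-z\|^2,\qquad\Delta(x)\le\frac\kappa2\|\nabla\varphi(x)\|^2.\tag{4.2}$$
Drop the index $k$ and write $g:=\nabla\varphi(x)$, $h:=x-z$, and $r:=\|h\|$. By induction $\Delta(x)\le\Delta(x_0)$, so $r\le\sqrt Q\,r_0$. Since $\|d\|\le Qr$, the trial points lie in $U$.

The number $a:=-\langle g,d\rangle$ satisfies $a\ge\|d\|^2/\kappa$ and $a\ge\|g\|^2/\ell\ge2\Delta(x)/Q$. The first inequality gives $\varphi(x+td)\le\varphi(x)-ta+Qt^2a/2$ for $t\in[0,1]$. Thus every $t\le1/Q$ passes the Armijo test, and $t_k\ge1/(2Q)$. Consequently $\Delta(x_{k+1})\le(1-\mu/Q^2)\Delta(x_k)$, and (i) follows from (4.2).

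By (4.1),
$$\|h+d\|=\|A^{-1}(Ah-g)\|\le\kappa b(r).\tag{4.3}$$
Let $\zeta(t):=\Delta(z+th)$. By (2.1), for almost every $t\in[0,1]$ there is $A_t\in J\nabla\varphi(z+th)$ with $\zeta''(t)=\langle A_th,h\rangle$. Hence
$$|(t\zeta'-2\zeta)'|=|\langle A_t(th)-\nabla\varphi(z+th),h\rangle|\le rb(r).$$
Integration gives $|\langle g,h\rangle-2\Delta(x)|\le rb(r)$. Suppose now that $\Lambda b(r)\le r$, so that also $\kappa b(r)\le r$. Then
$$\begin{aligned}
\varphi(x+d)-\varphi(x)-\mu\langle g,d\rangle
&=\Delta(x+d)-\Delta(x)+\mu\langle g,h\rangle-\mu\langle g,h+d\rangle\\
&\le\tfrac12\ell\kappa^2b(r)^2+\tfrac12rb(r)-(\tfrac12-\mu)\langle g,h\rangle+\mu Qrb(r)\\
&\le\tfrac32Qrb(r)-\frac{1-2\mu}{2\kappa}r^2\le0.
\end{aligned}$$
This proves (ii), and (4.3) gives (iii) in this case. If instead $\Lambda b(r)>r$, then (iii) follows from $r_{k+1}\le\sqrt Q\,r$. ∎

Assertion (ii) is a quantitative form of Facchinei's theorem on the acceptance of unit steps [10].

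**Theorem 4.3 (rates in terms of the defect).** *Assume (A). There is a constant $c$, depending only on $\mu$, with the following properties.*

**(i)** *Both $\Sigma$ and the number of iterations with $t_k<1$ are at most $S:=cQ^5V(\nabla\varphi)/\ell$. Moreover, $r_k\le(S/k)^kr_0$ for all $k\ge1$.*

**(ii)** *If $\nabla\varphi$ has type $(N,\alpha,C\ell)$ with $C\ge1$, then*
$$K(\varepsilon)\le a_\alpha N\log\log(1/\varepsilon)+c\,\alpha^{-1}NQ^2\log(2CQ).$$

**Proof.** By Proposition 4.2, Lemma 3.5 applies with $c_0=\sqrt Q$, $\gamma=\mu/(2Q^2)$, and the function
$$\tilde b:=\sqrt Q\,\Lambda b=\frac{3Q^{5/2}}{(1-2\mu)\ell}\,b.$$
Part (i) of the lemma gives $\Sigma\le\sum_k\tilde b(r_k)/r_k\le S$. By Proposition 4.2(ii), each iteration with $t_k<1$ contributes more than $1$ to the middle sum. The bound on $r_k$ is the arithmetic–geometric mean inequality for the first $k$ ratios. Part (ii) of the lemma, with $H=3CQ^{5/2}/(1-2\mu)$, gives (ii). ∎

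This brings us to the main result.

**Theorem 4.4 (uniform superlinear convergence on definable families).** *Let ${\cal F}$ be a definable family of functions on $\mathbb R^n$. There is a constant $C$, depending only on ${\cal F}$ and $\mu$, with the following property. Let $\varphi\in{\cal F}$ be strongly convex with modulus $1/\kappa$ and have an $\ell$-Lipschitz gradient, and put $Q=\kappa\ell$. Apply Algorithm 4.1 to any tilt $\varphi_v$, from any starting point and with any admissible directions. Let $z$ be the minimizer of $\varphi_v$.*

**(i)** *At most $CQ^5$ steps are damped, $\Sigma\le CQ^5$, and*
$$\|x_k-z\|\le\big(CQ^5/k\big)^k\,\|x_0-z\|\quad\text{for all }k\ge1.$$

**(ii)** *If the structure is polynomially bounded, then*
$$K(\varepsilon)\le C\big(\log\log(1/\varepsilon)+Q^2\log2Q\big).$$

**Proof.** The gradients of the differentiable members of ${\cal F}$ form a definable family, and subtracting $v$ does not change their defects. Unless $x_0=z$, assumption (A) holds with $U=\mathbb R^n$. Combine Corollary 3.4 with Theorem 4.3. ∎

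The proof does not compute $C$ for a general family, and we do not claim that the powers of $Q$ are optimal. The exponent $\alpha$ in Corollary 3.4 must depend on the family, as the projections onto spectrahedra in [5] show.

**Remark 4.5 (equations and variational inequalities).** The objective function serves only to guarantee a linear rate. Let $G\colon\mathbb R^n\to\mathbb R^n$ be a contraction with factor $\theta<1$ and fixed point $z$, taken from a definable family, and put $F:=I-G$. Compute $y_k:=x_k-A_k^{-1}F(x_k)$ with $A_k\in JF(x_k)$. Let $x_{k+1}$ be whichever of $y_k$ and $G(x_k)$ has the smaller residual $\|F\|$. We have
$$(1-\theta)\|x-z\|\le\|F(x)\|\le2\|x-z\|,\qquad\|F(G(x))\|\le\theta\|F(x)\|,\qquad\|A_k^{-1}\|\le\frac1{1-\theta}.$$
Hence (3.6) holds with $c_0=2/(1-\theta)$, $\gamma=1-\theta$, and $b=2(1-\theta)^{-2}b_F(z,\cdot)$. The bounds of Theorem 4.4 on $\Sigma$ and $K(\varepsilon)$ follow, with constants depending only on the family and $\theta$. Resolvents of definable maximal strongly monotone operators are examples.

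The next two examples show that the hypotheses of Theorem 4.4 are needed.

**Example 4.6 (semismoothness at every point is not enough).** Choose $\chi,\zeta\in{\cal C}^\infty(\mathbb R)$ supported in $[\frac12,2]$ and $[-\frac14,\frac14]$, respectively, with $\chi(1)=\chi'(1)=0$, $\chi''(1)=1$, and $\zeta=1$ near $0$. For $q\in(0,\frac14)$ put $\eta_j:=2^{-j}$, $s_{ij}:=\eta_j^2q^i$, and
$$\varphi(x,y):=\frac{x^2+y^2}2+\frac q{1-q}\sum_{j\ge1}\sum_{i=0}^js_{ij}^2\,\chi\Big(\frac y{s_{ij}}\Big)\,\zeta\Big(\frac x{\eta_j}-1\Big).$$
The summands have disjoint supports and uniformly bounded Hessians, and the sum is locally finite away from the origin. On the support of a summand, both its gradient and its Hessian applied to $(x,y)$ are $O(s_{ij})=O(x^2)$. Thus, for small $q$, the function $\varphi$ is strongly convex and ${\cal C}^{1,1}$. Its gradient is differentiable everywhere and satisfies $b_{\nabla\varphi}(z,r)=O(r^2)$ at each fixed $z$. The superlinear convergence theorems of [17] therefore apply to every tilt.

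For $v=(\eta_j,0)$ the minimizer of $\varphi_v$ is $v$. At $(\eta_j,s_{ij})$ with $i\le j$, the gradient of $\varphi_v$ is $(0,s_{ij})$ and the Hessian is $\operatorname{diag}(1,1/(1-q))$. The Newton step leads to $(\eta_j,qs_{ij})$. It passes the Armijo test because $(1-q^2)/2\ge\mu(1-q)$. Starting at $(\eta_j,s_{0j})$, we get $r_k=q^kr_0$ for all $k\le j$. Over any neighborhood of zero in the tilt and the starting point, the worst-case value of $K(\varepsilon)$ is at least $\log(1/\varepsilon)/\log(1/q)$.

**Example 4.7 (the rate $k^{-k}$ is sharp without polynomial boundedness).** For small $|x|>0$ put $u:=\log(1/|x|)$ and $\varphi(x):=\frac12x^2(1+1/\log u)$, with $\varphi(0)=0$. Extend $\varphi$ outside a small interval by its second-order Taylor polynomials at the endpoints. The result is strongly convex, ${\cal C}^{1,1}$, and definable with the exponential function.

For small $x>0$ we have $\varphi'(x)=xa(u)$, where $a(u)\to1$ and $a'(u)\sim-1/(u\log^2u)$. The Newton point is $-xa'/(a-a')\sim x/(u\log^2u)$, and damping only increases the next iterate. Starting from a small $x_0>0$, we obtain $u_{k+1}\le u_k+(1+o(1))\log u_k$. Hence $x_k\ge k^{-(1+o(1))k}$.

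## 5. Uniform Rates for Prox-Regular Functions

Following [17], we treat an extended-real-valued objective by applying Algorithm 4.1 to its Moreau envelope. As there, the envelope and the Newton directions are assumed to be computed exactly. The next theorem gives one neighborhood and one rate for all the problems (1.1) with small $v$.

**Theorem 5.1 (uniform superlinear convergence under tilt perturbations).** *Let $\varphi$ and $\bar x$ be as in Proposition 2.1. Let $\tau>0$ be sufficiently small, and put $Q:=1+\kappa/\tau$.*

**(i)** *For every sufficiently small open ball $U$ centered at $\bar x$ there is $\delta>0$ with the following property. If $\|v\|\le\delta$ and $x_0\in\mathbb B_\delta(\bar x)\setminus\{M(v)\}$, then $e_\tau\varphi_v$ satisfies (A) on $U-\tau v$ with $z=M(v)$, $\ell=1/\tau$, and condition number $Q$. Its gradient has the same total defect and types as $\nabla e_\tau\varphi$ on $U$.*

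**(ii)** *If $\varphi$ belongs to a definable family ${\cal F}$, then for all these $v$ and $x_0$ the conclusions of Theorem 4.4 hold for Algorithm 4.1 applied to $e_\tau\varphi_v$. The constant $C$ depends only on ${\cal F}$ and $\mu$.*

**(iii)** *If $\varphi$ is strongly convex with modulus $1/\kappa$, these assertions hold for all $\tau>0$, with $U=\mathbb R^n$ and $\delta=\infty$. Here $M(v)$ is the global minimizer of $\varphi_v$.*

**Proof.** We begin with two claims.

**Claim 1:** *Near $\bar x$, the function $e_\tau\varphi$ is strongly convex with modulus $1/(\kappa+\tau)$, and its gradient is $1/\tau$-Lipschitz.*

Let $g,g'$ be its gradients at $x,x'$. By (2.3), $x=w+\tau g$ and $x'=w'+\tau g'$, where $(w,g)$ and $(w',g')$ are points of $\operatorname{gph}\partial\varphi$ near $(\bar x,0)$. Proposition 2.1 and the Cauchy–Schwarz inequality give
$$\langle g-g',x-x'\rangle\ge\frac{\|w-w'\|^2}\kappa+\tau\|g-g'\|^2\ge\frac{\|x-x'\|^2}{\kappa+\tau}.$$
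The first inequality also yields $\tau\|g-g'\|\le\|x-x'\|$.

**Claim 2:** *We have $\nabla e_\tau\varphi_v(x)=\nabla e_\tau\varphi(x+\tau v)-v$ on $U-\tau v$, and for small $v$ this gradient vanishes at $M(v)$.*

Completing the square gives
$$e_\tau\varphi_v(x)=e_\tau\varphi(x+\tau v)-\langle v,x\rangle-\tfrac\tau2\|v\|^2.$$
For small $v$, Fermat's rule gives $v\in\partial\varphi(M(v))$. Hence $\nabla e_\tau\varphi(M(v)+\tau v)=v$ by (2.3).

Since $M(v)\to\bar x$ as $v\to0$, the ball required in (A) lies in $U-\tau v$ when $\delta$ is small. This proves (i).

For (ii), consider the restrictions of $\nabla e_\tau\varphi$ to open balls on which it exists. They form a definable family, parametrized by $\varphi\in{\cal F}$, $\tau$, and the ball. Apply Corollary 3.4 and Theorem 4.3.

In case (iii), strong monotonicity and (2.3) hold globally with ${\cal T}=\partial\varphi$, and the same proof applies with $U=\mathbb R^n$. ∎

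## 6. Applications to Conic and Semidefinite Programming

Consider the problem
$$\text{minimize }\psi(x)\ \text{ subject to }\ f(x)\in\Theta,\tag{6.1}$$
where $\Theta$ is closed and convex, with metric projection $\Pi_\Theta$. Let $\varphi$ equal $\psi$ on the feasible points in a small closed ball around $\bar x$, and $\infty$ elsewhere. The second subderivative-based method [17, Algorithm 7.2] is the graphical derivative-based algorithm for $e_\tau\varphi$, so its damped version is an instance of Algorithm 4.1.

If $\psi$ and $f$ are analytic and $\Theta$ is semialgebraic, then $\varphi$ is globally subanalytic. Theorem 5.1 then applies at any tilt-stable minimizer where $\varphi$ is continuously prox-regular, with no nondegeneracy assumption. We show next that, under the constraint assumptions of [17, Theorem 7.6], only $\Theta$ has to be definable.

Recall from [4] that $\Theta$ is *${\cal C}^2$-cone reducible* at $\bar y$ if it coincides near $\bar y$ with $h^{-1}({\cal K})$, where ${\cal K}$ is a closed convex cone, $h$ is ${\cal C}^2$, $h(\bar y)=0$, and $\nabla h(\bar y)$ is surjective.

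**Theorem 6.1 (uniform rates for conic programs with smooth data).** *Let $\psi$ and $f$ have locally Lipschitz second derivatives, and let $\bar x$ be a tilt-stable local minimizer of $\varphi$. Suppose that $\Theta$ is ${\cal C}^2$-cone reducible at $f(\bar x)$ and that*
$$\operatorname{span}N_\Theta(f(\bar x))\cap\ker\nabla f(\bar x)^*=\{0\}.\tag{6.2}$$
*For each small $\tau>0$ there are $\delta,C>0$ such that Algorithm 4.1 for $e_\tau\varphi_v$ has the following properties for all $\|v\|\le\delta$ and $x_0\in\mathbb B_\delta(\bar x)$, with errors measured from $M(v)$.*

**(i)** *If $\Theta$ is definable, then $\Sigma\le C$ and $r_k\le(C/k)^kr_0$ for all $k\ge1$.*

**(ii)** *If $\Pi_\Theta$ has type $(N,\alpha,C_0)$, then $K(\varepsilon)\le a_\alpha(N+1)\log\log(1/\varepsilon)+C$. Such a type exists whenever $\Theta$ is definable in a polynomially bounded structure.*

**Proof.** Write $\Pi:=\Pi_\Theta$. Condition (6.2) implies Robinson's constraint qualification, so there is a Lagrange multiplier $\bar\lambda\in N_\Theta(f(\bar x))$. Put $\bar u:=f(\bar x)+\bar\lambda$ and
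$$G(w,u):=\Big(w+\tau\big[\nabla\psi(w)+\nabla f(w)^*(u-\Pi(u))\big],\ f(w)-\Pi(u)\Big).$$
Then $G(\bar x,\bar u)=(\bar x,0)$. Every $W\in J\Pi(\bar u)$ is symmetric with $0\preceq W\preceq I$, because $\Pi$ is the $1$-Lipschitz gradient of a convex function.

**Claim 1:** *$\ker W\subset\operatorname{span}N_\Theta(f(\bar x))$ for every $W\in J\Pi(\bar u)$.*

Let $E$ be the span of the polar of ${\cal K}$. Then $\nabla h(f(\bar x))^*E=\operatorname{span}N_\Theta(f(\bar x))$. For $u$ near $\bar u$ we can write $u-\Pi(u)=\nabla h(\Pi(u))^*\xi(u)$ with bounded $\xi(u)\in E$. Subtracting two such identities gives
$$\operatorname{dist}\big(u'-u;\nabla h(\Pi(u))^*E\big)\le C_1\|\Pi(u')-\Pi(u)\|.$$
Differentiate at points where $\nabla\Pi(u)$ exists, and let $u\to\bar u$. The subspaces converge because $\nabla h(f(\bar x))^*$ is injective. Thus $\operatorname{dist}(q;\operatorname{span}N_\Theta(f(\bar x)))\le C_1\|Wq\|$ for all $q$ and all $W\in\overline\nabla\Pi(\bar u)$. If a convex combination of positive semidefinite matrices annihilates $q$, then so does one of them. The claim follows.

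**Claim 2:** *For small $\tau$, the mapping $G$ has a Lipschitz local inverse $\Gamma$ around $(\bar x,\bar u)$.*

Take $\tau$ so small that $P:=I+\tau\nabla^2(\psi+\langle\bar\lambda,f\rangle)(\bar x)$ is positive definite. Suppose that a matrix in $JG(\bar x,\bar u)$ annihilates $(p,q)$. By (2.2), for some $W\in J\Pi(\bar u)$,
$$Pp+\tau\nabla f(\bar x)^*(I-W)q=0,\qquad\nabla f(\bar x)p=Wq.$$
Hence $\langle Pp,p\rangle+\tau\langle(I-W)q,Wq\rangle=0$. Both terms are nonnegative, so $p=0$. Then $Wq=0$ and $\nabla f(\bar x)^*q=0$, and Claim 1 with (6.2) gives $q=0$. Clarke's inverse function theorem proves the claim.

For $x$ near $\bar x$, let $(w,u):=\Gamma(x,0)$. Then $u-\Pi(u)\in N_\Theta(f(w))$, so $(x-w)/\tau\in\partial\varphi(w)$. By (2.3), $\nabla e_\tau\varphi(x)=(x-w)/\tau$. Thus $\nabla e_\tau\varphi$ is obtained from $\Gamma$ by affine operations. In turn, $G$ is the composition of $(w,u)\mapsto(w,u,\Pi(u))$ with a mapping that has a locally Lipschitz derivative.

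Proposition 3.2 now gives constants $C_2,\rho_0>0$ such that, on a small ball around $\bar x$,
$$b_{\nabla e_\tau\varphi}(z,r)\le C_2\big[b_\Pi(u_z,C_2r)+\beta_1(r,\rho_0)\big],$$
where $u_z$ is the second component of $\Gamma(z,0)$. So $V(\nabla e_\tau\varphi)$ is finite if $V(\Pi)$ is, and a type $(N,\alpha,C_0)$ for $\Pi$ gives a type $(N+1,\alpha,C_3)$ for $\nabla e_\tau\varphi$. Corollary 3.4 and Theorems 5.1(i) and 4.3 complete the proof. ∎

When $\psi$ is a convex quadratic function and $f$ is affine, we can obtain global bounds that do not depend on the number of variables. The augmented Lagrangian of (6.1), considered in [17, Example 5.7], then has the form
$$\phi(x)=\psi(x)+\frac\varrho2\operatorname{dist}^2(B+{\cal A}x;\Theta)\tag{6.3}$$
up to a constant, with ${\cal A}$ linear and $\varrho>0$. Its gradient is $\nabla\psi(x)+\varrho{\cal A}^*(I-\Pi_\Theta)(B+{\cal A}x)$, which is Lipschitz with constant $\ell:=\|\nabla^2\psi\|+\varrho\|{\cal A}\|^2$. By Proposition 3.2,
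$$V(\nabla\phi)\le\ell\,V(\Pi_\Theta),\quad\text{and a type }(N,\alpha,C)\text{ for }\Pi_\Theta\text{ gives a type }(N,\alpha,C\ell)\text{ for }\nabla\phi.\tag{6.4}$$

**Corollary 6.2 (products of tame sets).** *Let $\Theta$ be a product of $m$ closed convex sets from a fixed definable family. Let $\phi$ in (6.3) be strongly convex with modulus $1/\kappa$, and put $Q=\kappa\ell$. Then $\Sigma\le CmQ^5$ from every starting point. In the polynomially bounded case,*
$$K(\varepsilon)\le Cm\big(\log\log(1/\varepsilon)+Q^2\log(2mQ)\big).$$
*The constant $C$ depends only on the family and $\mu$.*

**Proof.** By Corollary 3.4 and Proposition 3.2, $V(\Pi_\Theta)\le mC_0$, and in the polynomially bounded case $\Pi_\Theta$ has type $(mN,\alpha,mC_0)$. Apply (6.4) and Theorem 4.3. ∎

We turn to the cone $\mathbb S^m_+$ of positive semidefinite matrices. Sun and Sun [23] proved that its projection is strongly semismooth at each point. The following uniform version identifies the exceptional scales with the eigenvalues of the base point.

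**Proposition 6.3 (type of the semidefinite projection).** *For $m\ge2$, the projection $\Pi$ onto $\mathbb S^m_+$ has type $(m-1,1,44m)$.*

**Proof.** Fix $Z\in\mathbb S^m$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_m|$ and orthonormal eigenvectors $v_j$. We verify (3.1) with
$$Y:=\{|\lambda_1|,\dots,|\lambda_{m-1}|\}\setminus\{0\},\qquad Y':=\{|\lambda_m|/2\}\setminus\{0\}.$$
The right-hand side of (3.1) is nondecreasing and upper semicontinuous in $r$. It therefore suffices to estimate the defect at points $X$ where $\Pi$ is differentiable, with $r=\|X-Z\|$.

These points are the nonsingular matrices. Let $X$ have eigenvalues $\xi_a$ and orthonormal eigenvectors $u_a$. In this basis, $W:=\nabla\Pi(X)$ multiplies the entry $(a,b)$ by
$$w_{ab}:=\frac{\xi_a^++\xi_b^+}{|\xi_a|+|\xi_b|}\in[0,1],$$
where $t^+:=\max\{t,0\}$; see [23]. Since $WX=\Pi(X)$, the quantity to be estimated is the norm of $R(Z):=\Pi(Z)-WZ$. Put
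$$c_{aj}:=\langle u_a,v_j\rangle,\qquad h_{aj}:=\langle u_a,(X-Z)v_j\rangle=(\xi_a-\lambda_j)c_{aj},\qquad h_a:=\Big(\sum_jh_{aj}^2\Big)^{1/2}.$$
Then $\sum_ah_a^2=r^2$, and the entries of $R(Z)$ are
$$R_{ab}=\sum_j(\lambda_j^+-w_{ab}\lambda_j)\,c_{aj}c_{bj}.\tag{6.5}$$

Suppose that $\xi_a$ and $\xi_b$ have the same sign. Only eigenvalues $\lambda_j$ of the opposite sign contribute to (6.5), each with coefficient $|\lambda_j|$. Hence
$$|R_{ab}|\le\sum_{j:\,\lambda_j\xi_a<0}\frac{|h_{aj}h_{bj}|}{|\xi_a|+|\lambda_j|}.\tag{6.6}$$

Suppose that $\xi_a>0>\xi_b$, and put $d:=\xi_a+|\xi_b|$. Since $\sum_jc_{aj}c_{bj}=0$, we may subtract $\xi_a|\xi_b|/d$ from every coefficient in (6.5). The new coefficient is $(\lambda_j-\xi_a)|\xi_b|/d$ if $\lambda_j\ge0$, and $(\xi_b-\lambda_j)\xi_a/d$ if $\lambda_j<0$. In the first case $|\xi_bc_{bj}|\le|h_{bj}|$, and in the second $|\xi_ac_{aj}|\le|h_{aj}|$. Thus
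$$|R_{ab}|\le\frac1d\sum_j|h_{aj}h_{bj}|\le\frac{h_ah_b}{|\xi_a|+|\xi_b|}.\tag{6.7}$$

Let $Z\ne0$, and let $\rho$ be the smallest nonzero number among the $|\lambda_j|$. If $|\xi_a|+|\xi_b|\le\rho/2$, then $|c_{aj}|\le2|h_{aj}|/|\lambda_j|$ whenever $\lambda_j\ne0$, and likewise for $b$. The coefficients in (6.5) are at most $|\lambda_j|$ in modulus, so $|R_{ab}|\le4h_ah_b/\rho$. In all other cases the same bound follows from (6.6) or (6.7). Therefore, for every $Z\ne0$,
$$\|R(Z)\|\le4\|X-Z\|^2/\rho.\tag{6.8}$$

We now distinguish two cases.

*Case 1: $r<|\lambda_m|/2$.* By Weyl's inequality, each $\xi_a$ is within $r$ of an eigenvalue of $Z$ of the same sign. Each denominator in (6.6) and (6.7) involves two numbers of opposite signs, so it is at least $|\lambda_{m-1}|+|\lambda_m|-2r\ge|\lambda_{m-1}|$. Hence $\|R(Z)\|\le r^2/|\lambda_{m-1}|=\beta_1(r,|\lambda_{m-1}|)$.

*Case 2: $r\ge|\lambda_m|/2$.* Obtain $Z'$ from $Z$ by replacing all eigenvalues of modulus at most $2r$, including $\lambda_m$, by zero. Let $\rho_-$ be the largest modulus replaced and $\rho_+$ the smallest one retained. Then $\|Z-Z'\|\le\sqrt m\,\rho_-$ and $\|X-Z'\|\le3\sqrt m\,r$. Since $R$ is $2$-Lipschitz, (6.8) for $Z'$ gives
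$$\|R(Z)\|\le2\sqrt m\,\rho_-+36m\,r^2/\rho_+,$$
where the last term is absent if $Z'=0$. Here $\rho_+\in Y$ and $r^2/\rho_+=\beta_1(r,\rho_+)$. If $\rho_-\in Y$, then $\rho_-\le4\beta_1(r,\rho_-)$. Otherwise either $\rho_-=0$ or $\rho_-=|\lambda_m|=2\iota(r,|\lambda_m|/2)$. This proves (3.1) with the constant $8\sqrt m+36m\le44m$. ∎

In particular, for nonlinear semidefinite programs Theorem 6.1 gives $K(\varepsilon)\le m\log_2\log(1/\varepsilon)+C$, uniformly in the tilt. For the functions (6.3) the count can be determined up to an additive constant.

**Theorem 6.4 (exact worst-case count for semidefinite constraints).** *Let $m\ge2$ and $Q\ge2$. Consider all functions (6.3) with $\Theta=\mathbb S^m_+$, in any number of variables, that are strongly convex with a modulus $1/\kappa$ satisfying $\kappa\ell\le Q$. Let $K_{m,Q}(\varepsilon)$ be the supremum of $K(\varepsilon)$ over these functions and all runs of Algorithm 4.1. Then*
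$$-c\,m\log m\ \le\ K_{m,Q}(\varepsilon)-(m-1)\log_2\log(1/\varepsilon)\ \le\ c\,mQ^2\log(mQ),$$
*where $c$ depends only on $\mu$. The lower bound holds for every rule that chooses stepsizes in $(0,1]$.*

**Proof.** The upper bound follows from Proposition 6.3, (6.4), and Theorem 4.3(ii) with $\alpha=1$.

For the lower bound, one variable suffices. Let $B:=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ with $\lambda_1>\dots>\lambda_m=0$, and let $E$ be the matrix with all entries $1/m$. Put
$$\phi(x):=\tfrac12x^2+\tfrac12\operatorname{dist}^2(B-xE;\mathbb S^m_+).$$
Here $\kappa=1$, $\ell=2$, and the minimizer is $0$. For $x>0$, the matrix $B-xE$ is a rank-one perturbation of $B\succeq0$ with a negative diagonal entry. It therefore has exactly one negative eigenvalue $-s(x)$, and $\phi=\frac12x^2+\frac12s^2$.

With $S_i:=\sum_j(s+\lambda_j)^{-i}$, the eigenvalue equation reads $x=m/S_1$. So $x$ is the harmonic mean of the numbers $s+\lambda_j$, a smooth increasing concave function of $s$. It follows that
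$$s\ge\frac xm,\qquad s'=\frac{S_1^2}{mS_2}\ge\frac1m,\qquad s''\ge0.$$
Since $S_2\le m/s^2$, for each $j<m$ we have
$$xs'-s=\frac1{S_2}\sum_i\frac{\lambda_i}{(s+\lambda_i)^2}\ge\frac{s^2\lambda_j}{m(s+\lambda_j)^2}\ge\frac{\beta_1(s,\lambda_j)}{4m}\ge\frac{\beta_1(x,\lambda_j)}{4m^3}.$$
The Newton point is $(x\phi''-\phi')/\phi''$, where $x\phi''-\phi'=s'(xs'-s)+xss''$ and $\phi''\le2$. Put $\eta:=1/(8m^4)$. For any stepsizes in $(0,1]$, the iterates starting from $x_0>0$ are positive and decreasing, and
$$x_{k+1}\ge\eta\min\{x_k^2/\lambda_j,\ \lambda_j\}\quad\text{for every }j<m.\tag{6.9}$$

Fix an integer $p\ge1$, and set $\theta:=\eta^{2^p}$, $\lambda_j:=\theta^{j-1}$ for $j<m$, and $x_0:=1$. Suppose that $x_k\ge\eta\lambda_j$. By (6.9) and induction, $x_{k+i}\ge\eta^{2^{i+1}-1}\lambda_j$ for all $i\ge0$, so $x_{k+p-1}>\theta\lambda_j$. If $j+1<m$, then $\theta\lambda_j=\lambda_{j+1}$, and (6.9) for $j+1$ gives $x_{k+p}\ge\eta\lambda_{j+1}$. Applying this for $j=1,\dots,m-1$ yields
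$$x_{(m-1)p-1}>\theta^{m-1}.$$
Hence $K(\varepsilon)\ge(m-1)p$ whenever $\theta^{m-1}\ge\varepsilon$. This holds for
$$p:=\Big\lfloor\log_2\frac{\log(1/\varepsilon)}{(m-1)\log(8m^4)}\Big\rfloor\ge\log_2\log(1/\varepsilon)-c\log m.$$
If this $p$ is not positive, the asserted lower bound is trivial. ∎

**Remark 6.5 (comparison with SQP).** The paper [17] ends by contrasting its subproblems, which use only the local second-order geometry of $\Theta$, with those of sequential quadratic programming, which retain $\Theta$ itself. Under strong regularity, the latter method converges quadratically and uniformly in the parameters [7]. Theorem 6.4 measures the cost of working with local models, in the setting (6.3). Each individual problem is solved with asymptotic order $2$, but quadratic convergence may have to restart at $m-1$ different scales. The order that holds uniformly in the data is exactly $2^{1/(m-1)}$. Theorems 4.4 and 5.1 show that, for every semialgebraic or globally subanalytic family, this uniform order is still greater than one.
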